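# Cascaded Geometric Flight Control in a Navier–Stokes Fluid: Global Hovering and Tracking Bounds Without Acceleration or Jerk Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze cascaded geometric control of an underactuated vehicle whose aerodynamics are the three-dimensional incompressible Navier–Stokes equations. The vehicle is a rigid body of any Lipschitz shape and known net weight in an unbounded fluid. It is driven by an external torque and a bounded, nonnegative external thrust along one body axis. The controller uses no acceleration feedback, jerk feedback, or aerodynamic feedforward. For suitable, conservative gains, Leray–Hopf solutions exist from every finite-energy initial state, and each one brings the vehicle to a commanded hover. For any given speed bound, the gains can also be chosen to keep the vehicle within a fixed distance of a moving reference for all but an arbitrarily small long-run fraction of time. A self-tuning version achieves both without knowing the shape, inertia, density, or viscosity. If linear friction is added to the fluid, fixed gains give exponential convergence to a tube around the reference.

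## I. Introduction

A vehicle with one thrust axis must rotate in order to translate, so its controller is usually a position loop that commands an attitude loop. Frazzoli et al. [1] and Lee et al. [2] established the stability of this cascade on $SE(3)$. Hybrid attitude feedback later made the guarantees global [3], and recent work includes saturation of both thrust and torque [4]. In these analyses the air is absent or acts as a disturbance. Pucci et al. [5] treat attitude-dependent lift and drag, for axisymmetric bodies whose steady aerodynamic coefficients satisfy an algebraic identity.

Lopez [6] revisited the cascade with sliding variables and identified three practical limitations. It relies on the inertia tensor, it feeds back acceleration and jerk, and it differentiates any aerodynamic model used as feedforward. He asked whether different strategies are needed once effects such as unsteady aerodynamics matter. Robustness to bounded disturbances does not settle this question. The force of a viscous fluid depends on the entire history of the motion, the wake can return energy that the controller put into it, and the standard estimates for large three-dimensional flows give no pointwise bound on that force.

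Feedback has also been studied in the fluid–structure literature. The closest result is that of Takahashi, Tucsnak, and Weiss [7]. They steer a ball through a bounded Navier–Stokes fluid with a switched spring and damper, assuming small initial velocities and a control force that can point in any direction. There is a compressible counterpart [8] and a global result for a simplified fluid–particle model [9]. For bodies of arbitrary shape, Galdi [10] proves return to rest under small prescribed forces and torques with small initial data. The spring in [7] supplies a potential energy, which a body-fixed thrust cannot do (Remark 1).

This work proves closed-loop guarantees for the underactuated vehicle coupled to the Navier–Stokes equations, with no symmetry assumption and no smallness assumption on the flow. To our knowledge, they are the first of this kind. Theorem 1 gives global convergence to hover and a mean-square bound on the saturated tracking error at any prescribed speed. With friction in the fluid, it also gives an exponentially attracting tube. Theorem 2 obtains the first two guarantees from a controller that knows only the vehicle's net weight, and which therefore has none of the three limitations above. The price is conservative gains, and bounded rather than vanishing error for references that keep moving. As in [1]–[6], thrust is an external force, so rotor wash is not modeled.

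The main idea is to represent the fluid by its energy and by the momentum of the vehicle together with a thin layer of surrounding air. These quantities satisfy three relations that suffice to build a strict Lyapunov function. The layer comes from Hopf's cutoff [11], and pairing an energy balance with a tested momentum balance is familiar from bounds on turbulent dissipation [12]. The attitude loop combines the quaternion sliding variable of [13] with the hysteresis of [14]. Lyapunov cross terms [15] and gain selection by switching [16] are classical.

*Notation:* All quantities are nondimensional. The Euclidean norm is $|\cdot|$, the standard basis is $\hat e_1,\hat e_2,\hat e_3$, and $[x]_\times y=x\times y$. A unit quaternion $q=(q^\circ,\vec q\,)\in\mathbb S^3$ has conjugate $q^*$, and $\otimes$ is the quaternion product. The function $\mathrm{sat}_K$ clips a scalar to $[-K,K]$. The constant $c$ may change from line to line.

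## II. Preliminaries

In body coordinates $y$, with origin at the center of mass, the vehicle occupies the closure $\mathcal B$ of a bounded Lipschitz domain. The fluid fills the connected set $\Omega=\mathbb R^3\setminus\mathcal B$. The vehicle has mass $m>0$, inertia $J\succ0$, position $r$, attitude $q\leftrightarrow R$, and body-frame velocities $\xi$ and $\omega$. Its weight net of buoyancy is $W>0$. We omit the moment of buoyancy, which vanishes when the center of mass is the centroid. With thrust $T$ and torque $\tau$,

$$
\begin{aligned}
&\dot r=v=R\xi,\qquad \dot q=\tfrac12\,q\otimes(0,\omega),\qquad f=TR\hat e_3-W\hat e_3,\\
&m(\dot\xi+\omega\times\xi)=R^\top f+\int_{\partial\mathcal B}\Sigma n,\\
&J\dot\omega+\omega\times J\omega=\tau+\int_{\partial\mathcal B}y\times\Sigma n .
\end{aligned}\tag{1}
$$

Here $n$ points into the fluid, and $\Sigma=\nu(\nabla w+\nabla w^\top)-\Pi I$ is the stress of a fluid with velocity $w$, pressure $\Pi$, and viscosity $\nu>0$. With density $\rho>0$ and $w_{\mathcal B}=\xi+\omega\times y$,

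$$
\begin{aligned}
&\rho\big(\partial_tw+(w-w_{\mathcal B})\cdot\nabla w+\omega\times w+\gamma w\big)=\operatorname{div}\Sigma,\qquad \operatorname{div}w=0\quad\text{in }\Omega,\\
&w=w_{\mathcal B}\ \text{ on }\partial\mathcal B,\qquad w\to0\ \text{ as }|y|\to\infty .
\end{aligned}\tag{2}
$$

The case of primary interest is $\gamma=0$, the Navier–Stokes equations. We also allow a linear friction $\gamma>0$, which is required only for Theorem 1(iii).

We use the standard weak formulation [17]. Let $\mathcal H$ consist of the divergence-free fields $\varphi\in L^2(\mathbb R^3)^3$ that equal a rigid field $\xi_\varphi+\omega_\varphi\times y$ on $\mathcal B$. Let $\mathcal V\subset\mathcal H$ consist of the smooth, compactly supported fields that are rigid near $\mathcal B$. Extend $w$ by $w_{\mathcal B}$ inside the body, and define

$$
\begin{aligned}
\langle w,\varphi\rangle&=\rho\int_\Omega w\cdot\varphi+m\,\xi\cdot\xi_\varphi+J\omega\cdot\omega_\varphi,\\
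A(w,\varphi)&=\nu\int_{\mathbb R^3}\nabla w:\nabla\varphi+\gamma\rho\int_\Omega w\cdot\varphi,\\
N(w,\varphi)&=\rho\int_\Omega\big((w-w_{\mathcal B})\cdot\nabla w+\omega\times w\big)\cdot\varphi+m(\omega\times\xi)\cdot\xi_\varphi+(\omega\times J\omega)\cdot\omega_\varphi .
\end{aligned}
$$

Testing (2) with $\varphi\in\mathcal V$ and adding (1) eliminates the stress:

$$
\tfrac{d}{dt}\langle w,\varphi\rangle=R^\top f\cdot\xi_\varphi+\tau\cdot\omega_\varphi-A(w,\varphi)-N(w,\varphi).\tag{3}
$$

The total kinetic energy is $E=\frac12\langle w,w\rangle$, the dissipation is $D=A(w,w)$, and the supplied power is $P=f\cdot v+\tau\cdot\omega$. The Sobolev inequality $\|w\|_{L^6}\le c\|\nabla w\|_{L^2}$ gives, for each ball $\mathcal O$,

$$
|\xi|+|\omega|+\|w\|_{H^1(\mathcal O)}\le c\sqrt D .\tag{4}
$$

If $\gamma>0$, then (4) lets us fix $a>0$ with $D\ge aE$ for all $w\in\mathcal H\cap H^1$. If $\gamma=0$, we set $a=0$.

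## III. Main Results

### A. Overview

We first derive the three relations that summarize the fluid. We then analyze the attitude loop, close the position loop around it, and remove the need to know the vehicle and the fluid. The results cover every solution in the following sense, so neither uniqueness nor smoothness of the flow is needed.

**Definition 1.** Let $f$ and $\tau$ be locally bounded. A *weak solution* is a triple $(r,q,w)$ on $[0,\infty)$ with the following properties. The field $w$ is weakly continuous in $\mathcal H$ and locally square integrable in time with values in $H^1$. The kinematics in (1), and (3) for all $\varphi\in\mathcal V$, hold in integrated form. Finally, $E(t)\le\mathcal E(t)$ for all $t$, where

$$
\dot{\mathcal E}=P-D-a(\mathcal E-E),\qquad\mathcal E(0)=E(0).\tag{5}
$$

For $\gamma=0$, the last condition is the usual Leray–Hopf energy inequality.

*Remark 1.* No thrust law makes $f=-\nabla_r\,\mathcal U(r,R)$ for a potential $\mathcal U$ that is bounded below. Fix $R$ with $R\hat e_3$ not vertical, and choose $x\perp R\hat e_3$ with $x\cdot\hat e_3<0$. Then $x\cdot\nabla_r\,\mathcal U=W\,x\cdot\hat e_3$ is a negative constant. A Lyapunov function must therefore contain more than kinetic and potential energy.

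### B. Energy and Momentum of the Unsteady Flow

Set $\mathcal D=D+a(\mathcal E-E)$, so that $\mathcal D\ge D$ and $\mathcal D\ge a\mathcal E$. Statements involving $\mathcal D$ or time derivatives are understood to hold almost everywhere.

**Proposition 1.** *For every $\eta>0$ there is $C\ge1$, depending only on $\eta,\mathcal B,m,J,\rho,\nu,\gamma$, with the following property. Along every weak solution there are locally absolutely continuous $p,\Gamma:[0,\infty)\to\mathbb R^3$ such that*

$$
\dot{\mathcal E}=f\cdot v+\tau\cdot\omega-\mathcal D,\tag{6}
$$

$$
\max\{|v|,|p|,|\Gamma|\}\le C\min\{\sqrt{\mathcal E},\sqrt{\mathcal D}\},\tag{7}
$$

$$
\max\{|\dot p-f|,|\dot\Gamma-\tau|\}\le\eta\mathcal D+C\sqrt{\mathcal D}+C|\omega|^2.\tag{8}
$$

*Proof.* Equation (6) restates (5). Let $d(y)=\operatorname{dist}(y,\mathcal B)$, and let $\mathcal O$ be a ball containing $\{d\le1\}$. For $0<\epsilon<\frac12$, Lemma 3 in the Appendix provides $\varphi_1,\dots,\varphi_6\in\mathcal V$ supported in $\mathcal O$. On $\mathcal B$ they satisfy $\varphi_i=\hat e_i$ and $\varphi_{3+i}=\hat e_i\times y$ for $i\le3$. On $\Omega$ all six are bounded by $c\epsilon/d$. In this proof $c$ is independent of $\epsilon$, while $c_\epsilon$ may depend on it. Define

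$$
p=R\sum_{i=1}^3\langle w,\varphi_i\rangle\hat e_i,\qquad
\Gamma=\sum_{i=1}^3\langle w,\varphi_{3+i}\rangle\hat e_i .
$$

The quantities $|v|,|p|,|\Gamma|$ are at most $c_\epsilon\sqrt E$ by Cauchy–Schwarz, and at most $c_\epsilon\sqrt D$ by (4). This proves (7).

Hardy's inequality for Lipschitz domains [18, Ch. III] states that $\|z/d\|_{L^2(\mathcal O\cap\Omega)}\le c\|z\|_{H^1(\mathcal O)}$ whenever $z$ vanishes on $\mathcal B$. Applying it to $z=w-w_{\mathcal B}$ and using (4),

$$
\Big|\int_\Omega\big((w-w_{\mathcal B})\cdot\nabla w\big)\cdot\varphi_i\Big|
\le c\epsilon\,\Big\|\frac{w-w_{\mathcal B}}{d}\Big\|_{L^2(\mathcal O\cap\Omega)}\|\nabla w\|_{L^2}\le c\epsilon D .
$$

Every other term of $N(w,\varphi_i)$ contains a factor $\omega$ and is at most $c_\epsilon|\omega|\sqrt D$. The same bound holds for the term of $\dot p$ that comes from $\dot R$. Also $|A(w,\varphi_i)|\le c_\epsilon\sqrt D$. By (3), the left side of (8) is therefore at most

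$$
c\epsilon D+c_\epsilon\sqrt D+c_\epsilon|\omega|\sqrt D .
$$

Choose $\epsilon$ with $c\epsilon\le\eta/2$, and bound the last term by $\eta D/2+c_\epsilon^2|\omega|^2/(2\eta)$. Since $D\le\mathcal D$, this gives (8). ∎

The controller will not use $\mathcal E$, $p$, or $\Gamma$. The freedom to take $\eta$ small is what permits arbitrary reference speeds.

### C. Attitude Control Without Feedforward

Let $q_d\leftrightarrow R_d$ be a locally Lipschitz attitude command, and let $q_e=\varsigma\,q_d^*\otimes q$. The sign $\varsigma\in\{-1,1\}$ is initialized so that $q_e^\circ\ge0$, and it is reversed whenever $q_e^\circ$ reaches $-\frac12$. The torque is

$$
\tau=-Ks,\qquad s=\omega+\vec q_e,\tag{9}
$$

with scalar $K>0$. It contains neither $J$ nor any derivative of $q_d$. Since $\omega$ is continuous, sign reversals cannot accumulate. Define

$$
\Psi=1-q_e^\circ,\qquad Z=\sqrt{|\omega|^2+|\vec q_e|^2},\qquad V_a=4K\Psi+\mathrm{sat}_K(\vec q_e\cdot\Gamma).
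$$

From $|\vec q_e|^2=\Psi(1+q_e^\circ)$ and $q_e^\circ\ge-\frac12$ we obtain

$$
\tfrac12\Psi\le|\vec q_e|^2\le2\Psi .\tag{10}
$$

The saturation in $V_a$ ensures that a sign reversal lowers $V_a$, however large the unmeasured momentum $\Gamma$ may be.

**Lemma 1.** *Under (9), $V_a$ decreases at each sign reversal. Between reversals,*

$$
\tau\cdot\omega+\dot V_a\le-\big(\tfrac K2-C\big)Z^2+4KZ|\dot q_d|+\eta\mathcal D+C\big(2Z+|\dot q_d|\big)\sqrt{\mathcal D}.\tag{11}
$$

*Proof.* At a reversal, $4K\Psi$ falls from $6K$ to $2K$, while the saturated term changes by at most $2K$.

Between reversals, $\dot q_e=\frac12q_e\otimes(0,\omega)+(0,z)\otimes q_e$, where $(0,z)=\dot q_d^*\otimes q_d$ and $|z|=|\dot q_d|$. Hence $\dot\Psi=\vec q_e\cdot(\frac12\omega+z)$ and $|\dot q_e|\le\frac12Z+|\dot q_d|$. It follows that

$$
\tau\cdot\omega+4K\dot\Psi\le-K|\omega|^2+K\vec q_e\cdot\omega+4KZ|\dot q_d|.\tag{12}
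$$

Where $|\vec q_e\cdot\Gamma|<K$, relations (7)–(9) and $|\vec q_e|\le\min\{1,Z\}$ bound the derivative of the saturated term by

$$
-K\vec q_e\cdot\omega-K|\vec q_e|^2+\eta\mathcal D+CZ^2+C\big(\tfrac32Z+|\dot q_d|\big)\sqrt{\mathcal D}.
$$

Adding (12) gives (11).

Where $|\vec q_e\cdot\Gamma|\ge K$, that derivative vanishes almost everywhere, and $K\le CZ\sqrt{\mathcal D}$ by (7). Therefore

$$
-K|\omega|^2+K\vec q_e\cdot\omega\le-\tfrac K2Z^2+K|\vec q_e|^2\le-\tfrac K2Z^2+CZ\sqrt{\mathcal D},
$$

and (12) again gives (11). ∎

### D. Globally Convergent Cascaded Control

Throughout, the reference $r_d$ is locally absolutely continuous with $\dot r_d$ locally square integrable. It need not be dynamically feasible. With $r_e=r-r_d$, a force level $F>0$, and a length $\ell>0$, the position loop requests the thrust vector

$$
u=W\hat e_3-F\sigma,\qquad\sigma=\frac{r_e}{\sqrt{\ell^2+|r_e|^2}} .\tag{13}
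$$

For fast references our gains have $F>W$. Then $u$ can vanish, and no attitude aligned with it depends continuously on $u$. We handle this by sampling with a period $h>0$.

Let $u_k=u(kh)$, and let $R_k$ be a rotation of least angle satisfying $|u_k|R_k\hat e_3=u_k$, with ties broken arbitrarily. Put $u_{-1}=u_0$ and $R_{-1}=R_0$. Write $R_{k-1}^\top R_k=\exp(\theta_k[\hat n_k]_\times)$ with $\theta_k\in[0,\pi]$ and $|\hat n_k|=1$. For $kh\le t<(k+1)h$, set

$$
T=|u_k|,\qquad R_d(t)=R_{k-1}\exp\big((t/h-k)\,\theta_k[\hat n_k]_\times\big),\tag{14}
$$

and let $q_d$ be a continuous lift of $R_d$. Then $T\ge0$ and $|T-W|\le F$. The complete controller is (9), (13), and (14). It measures only $r$, $q$, and $\omega$.

For the analysis, define the command defect $\delta$ and a filtered error speed $M$ by

$$
\delta=|TR_d\hat e_3-u|+|\dot q_d|,\qquad \dot M=-\frac{M}{2h}+|\dot r_e|^2,\quad M(0)=0 .
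$$

**Lemma 2.** *If $Wh\ge\pi$, then*

$$
\delta^2\le\frac{20F^2}{W^2h^2}|\sigma|^2+\frac{192F^2h}{\ell^2}M.\tag{15}
$$

*Proof.* Fix $t\in[kh,(k+1)h)$ and let $\Lambda=\ell^{-1}\int_{\max\{0,t-2h\}}^t|\dot r_e|$. Since $|\dot\sigma|\le|\dot r_e|/\ell$, any two of $u_{k-1},u_k,u(t)$ differ by at most $F\Lambda$.

During the period, $R_d\hat e_3$ moves along a circular arc of angle at most $\pi$ that ends at $R_k\hat e_3$. Its distance to that endpoint never increases, so

$$
|TR_d\hat e_3-u_k|\le|u_k|\,|R_{k-1}\hat e_3-R_k\hat e_3|\le\big||u_k|-|u_{k-1}|\big|+|u_{k-1}-u_k|\le2F\Lambda .
$$

Thus $|TR_d\hat e_3-u|\le3F\Lambda$.

The angle of $R_k$ is at most $\pi|u_k-W\hat e_3|/W$. This is immediate if $|u_k-W\hat e_3|\ge W$. Otherwise the angle is acute and its sine is at most $|u_k-W\hat e_3|/W$. The same bound holds for $R_{k-1}$, and the triangle inequality in $SO(3)$ yields

$$
|\dot q_d|=\frac{\theta_k}{2h}\le\frac{\pi F}{Wh}\big(|\sigma|+\Lambda\big).
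$$

Hence $\delta\le\pi F|\sigma|/(Wh)+4F\Lambda$. The kernel defining $M$ exceeds $\frac13$ on the last $2h$ units of time, so Cauchy–Schwarz gives $\Lambda^2\le6hM/\ell^2$. Squaring proves (15). ∎

Now fix any *design speed* $\mu>0$. Take $C$ from Proposition 1 for some $\eta\le1/(4+8\mu)$, and choose the gains in the order

$$
F\ge80C^2\mu,\qquad K\ge168C^2(1+W+F)^2,\qquad h\ge\frac{52}{W}\sqrt{\frac{KF}{\mu}},\qquad \ell\ge640\,CFh\sqrt K.\tag{16}
$$

These imply $h\sqrt K\ge Wh\ge52$ and $\ell\ge\max\{F,32\mu,4h\mu\}$. Let $\beta=1/(16C^2)$, and define

$$
\Phi=F\big(\sqrt{\ell^2+|r_e|^2}-\ell\big),\qquad H=\mathcal E+\Phi+4K\Psi+\beta M,
$$

$$
V=\mathcal E+\Phi+V_a+2\mu\,\sigma\cdot p+\beta M .
$$

The function $H$ bounds the physical error $E+\Phi+4K\Psi$ and equals it at $t=0$.

**Proposition 2.** *Under (16), every closed-loop weak solution satisfies $\frac12H\le V\le\frac32H$. The function $V$ decreases at sign reversals, and between them*

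$$
\dot V\le-\tfrac14\mathcal D-\tfrac K4Z^2-\frac{\beta M}{4h}-\mu F|\sigma|^2+\frac F\mu|\dot r_d|^2.\tag{17}
$$

*Proof.* We have $\Phi\ge\frac12F\ell|\sigma|^2$ and $F\ell\ge16\mu^2C^2$. By (7) and (10),

$$
\begin{aligned}
2\mu|\sigma\cdot p|&\le\tfrac14\mathcal E+4\mu^2C^2|\sigma|^2\le\tfrac14\mathcal E+\tfrac12\Phi,\\
|\vec q_e\cdot\Gamma|&\le\tfrac14\mathcal E+C^2|\vec q_e|^2\le\tfrac14\mathcal E+2K\Psi .
\end{aligned}
$$

Thus $|V-H|\le\frac12H$. Only $V_a$ jumps, and by Lemma 1 it jumps downward.

Write $f=-F\sigma+\Delta$ with $\Delta=TR\hat e_3-u$. Since $|(R-R_d)\hat e_3|\le2|\vec q_e|$,

$$
|\Delta|\le2(W+F)Z+\delta.\tag{18}
$$

Using $\dot\Phi=F\sigma\cdot\dot r_e$, $|\sigma|\le1$, and (6)–(8),

$$
\begin{aligned}
\dot{\mathcal E}+\dot\Phi&\le\tau\cdot\omega-\mathcal D+C|\Delta|\sqrt{\mathcal D}+F|\sigma||\dot r_d|,\\
\tfrac d{dt}(\sigma\cdot p)&\le-F|\sigma|^2+|\sigma||\Delta|+\eta\mathcal D+CZ^2+C\big(|\sigma|+|\dot r_e|/\ell\big)\sqrt{\mathcal D}.
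\end{aligned}
$$

Add the first line, $2\mu$ times the second, and (11). Put

$$
X=2\big(\mu|\sigma|+(1+W+F)Z+\delta+\mu|\dot r_e|/\ell\big).
$$

By (18), the coefficient of $\sqrt{\mathcal D}$ in the sum is at most $CX$. Also $2\mu|\sigma|+|\Delta|\le X$, so $2\mu|\sigma||\Delta|\le\frac14X^2$. Since $(1+2\mu)\eta\le\frac14$,

$$
\begin{aligned}
\dot V-\beta\dot M\le{}&-\tfrac34\mathcal D+CX\sqrt{\mathcal D}+\tfrac14X^2-2\mu F|\sigma|^2+F|\sigma||\dot r_d|\\
&-\big(\tfrac K2-(1+2\mu)C\big)Z^2+4KZ\delta .
\end{aligned}
$$

Young's inequality and $C\ge1$ give

$$
\begin{aligned}
CX\sqrt{\mathcal D}+\tfrac14X^2&\le\tfrac14\mathcal D+20C^2\big(\mu^2|\sigma|^2+(1+W+F)^2Z^2+\delta^2+\mu^2|\dot r_e|^2/\ell^2\big),\\
F|\sigma||\dot r_d|&\le\tfrac12\mu F|\sigma|^2+\tfrac F{2\mu}|\dot r_d|^2,\\
4KZ\delta&\le\tfrac K8Z^2+32K\delta^2 .
\end{aligned}
$$

The gain conditions (16) imply

$$
20C^2\mu^2\le\tfrac14\mu F,\qquad 20C^2(1+W+F)^2+(1+2\mu)C\le\tfrac K8,\qquad 20C^2\le K,\qquad \frac{20C^2\mu^2}{\ell^2}\le\beta .
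$$

Substituting these bounds and the equation for $M$,

$$
\dot V\le-\tfrac12\mathcal D-\tfrac K4Z^2-\frac{\beta M}{2h}-\tfrac54\mu F|\sigma|^2+\frac F{2\mu}|\dot r_d|^2+33K\delta^2+2\beta|\dot r_e|^2 .
$$

Finally, (15), (16), and (7) yield

$$
33K\delta^2\le\tfrac14\mu F|\sigma|^2+\frac{\beta M}{4h},\qquad
2\beta|\dot r_e|^2\le4\beta\big(C^2\mathcal D+|\dot r_d|^2\big)\le\tfrac14\mathcal D+\frac F{2\mu}|\dot r_d|^2 .
$$

This proves (17). ∎

**Theorem 1.** *Consider (1)–(2) with $\gamma\ge0$, under the controller (9), (13), (14) with gains (16). A weak solution exists from every initial state in $\mathbb R^3\times\mathbb S^3\times\mathcal H$. Every weak solution satisfies, for all $t\ge0$,*

$$
\tfrac12H(t)+\int_0^t\Big(\tfrac14\mathcal D+\tfrac K4Z^2+\mu F|\sigma|^2\Big)\le\tfrac32H(0)+\frac F\mu\int_0^t|\dot r_d|^2,\tag{19}
$$

*and has the following properties.*

*(i) If $\dot r_d\in L^2(0,\infty)$, then $r_e\to0$, $R\to I$, $v\to0$, $\omega\to0$, and $w\to0$ weakly in $\mathcal H$. If $r_d$ is constant, hover is also Lyapunov stable.*

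*(ii) If $\limsup_{t\to\infty}\frac1t\int_0^t|\dot r_d|^2\le U^2$, then*

$$
\limsup_{t\to\infty}\frac1t\int_0^t\frac{|r_e|^2}{\ell^2+|r_e|^2}\le\frac{U^2}{\mu^2}.
$$

*In particular, the long-run fraction of time with $|r_e|\ge\ell$ is at most $2U^2/\mu^2$.*

*(iii) If $\gamma>0$, $\ell\ge4\mu/a$, and $|\dot r_d|\le U\le\mu/2$, then*

$$
H(t)\le3H(0)e^{-\kappa t}+\frac{4F\ell U^2}{\mu^2},\qquad\kappa=\frac{2\mu}{3\ell}\Big(1+\frac{H(0)}{F\ell}\Big)^{-2},
$$

*and $\limsup_{t\to\infty}|r_e|\le4\ell U/\mu$. For $U=0$, the pose error and the total kinetic energy decay exponentially.*

*Proof.* Existence is Lemma 4 in the Appendix. Integrating (17) gives (19), and dividing (19) by $t$ gives (ii).

(i) By (19) and (7), the signals $v$, $Z$, and $\sigma$ are square integrable. Then $\dot r_e\in L^2$ and $M\in L^1$, so $\delta\in L^2$ by (15). Hence $f,\tau\in L^2$ by (18) and (9). Equation (6) now shows that $\mathcal E$ is bounded and $\mathcal D\in L^1$.

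An integrable, locally absolutely continuous function with an integrable derivative tends to zero. This applies to $|\sigma|^2$, and to $|\vec q_e|^2$, which is unaffected by sign reversals. Therefore $r_e\to0$, $R_d\to I$, and $R\to I$.

For $\varphi\in\mathcal V$, the function $x=\langle w,\varphi\rangle$ is bounded. By (3) and (4),

$$
|x|\le c\sqrt D,\qquad|\dot x|\le c\big(|f|+|\tau|+\sqrt D+D\big).
$$

So $x^2$ and its derivative are integrable, and $x\to0$. Since $E$ is bounded and $\mathcal V$ is dense in $\mathcal H$ (see the Appendix), $w\to0$ weakly. The velocities $\xi$ and $\omega$ are continuous linear functions of $w$, so they tend to zero.

For constant $r_d$, (19) gives $H(t)\le3H(0)$. The command $R_d$ stays near $I$ as long as $r_e$ has stayed small, so hover is stable.

(iii) Let $g(x)=x/(x+F\ell)$. On $[0,\infty)$ this function is increasing, concave, and subadditive, with $g(x)\le x/(F\ell)$. Direct substitution gives $|\sigma|^2\ge g(\Phi)$. By $\mathcal D\ge a\mathcal E$, (10), and $\ell\ge\max\{4\mu/a,32\mu,4h\mu\}$,

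$$
\tfrac14\mathcal D+\tfrac K4Z^2+\frac{\beta M}{4h}\ge\frac\mu\ell(H-\Phi)\ge\mu F\,g(H-\Phi).
$$

Let $V_*=2F\ell U^2/\mu^2$. Since $U\le\mu/2$, we have $g(\frac23V_*)\ge U^2/\mu^2$. Using $H\ge\frac23V$ in (17),

$$
\dot V\le-\mu F\big(g(\tfrac23V)-g(\tfrac23V_*)\big).
$$

Thus the set $\{V\le V_*\}$ is forward invariant. Outside it $V$ decreases, so there $\frac23V\le H(0)$ and

$$
\dot V\le-\tfrac23\mu F\,g'(H(0))\,(V-V_*)=-\kappa(V-V_*).
$$

Hence $V\le V_*+V(0)e^{-\kappa t}$, which gives the bound on $H$. It follows that $\limsup\Phi/F\le4\ell U^2/\mu^2\le\ell$. The identity $|r_e|^2=(\Phi/F)(\Phi/F+2\ell)$ then gives the tube radius. ∎

*Remark 2.* One value of $C$ serves for all $\mu\le1$, so $F$ can be made as small as desired by lowering $\mu$. Global hovering is therefore possible with any positive thrust margin around $W$.

When $F\le W/2$, sampling is also unnecessary. Take $T=|u|$, and let $R_d$ be the least rotation aligning $\hat e_3$ with $u$ at every instant, as in [6]. Then $\delta\le2F|\dot r_e|/(W\ell)$, so (16) gives $33K\delta^2\le\beta|\dot r_e|^2$. The proofs above go through with $M$ deleted.

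### E. One Controller for All Shapes and Fluids

Apart from $W$, the gains depend on the vehicle and the fluid only through $C$. Any larger value of $C$ also works, so the controller can search for one.

Fix $\mu>0$ and operate in stages $j=1,2,\dots$, starting at $t_1=0$. At time $t_j$, restart the controller with the gains given by equality in (16) and with $C$ replaced by $j$. Compute the budget

$$
b_j=2\Big(j+\Big|\int_0^{t_j}P\,\Big|+F|r_e(t_j)|+4K\Big).
$$

Stage $j$ ends at the first time $t$, if there is one, at which

$$
\int_{t_j}^t\Big(\frac{|v|^2}{4j^2}+\tfrac K4Z^2+\mu F|\sigma|^2-\frac F\mu|\dot r_d|^2\Big)=b_j.\tag{20}
$$

This rule uses only $W$, $\mu$, the reference, and the measurements $(r,v,q,\omega)$.

**Theorem 2.** *Consider any vehicle and fluid of Section II with net weight $W$. The self-tuning closed loop has a weak solution from every initial state in $\mathbb R^3\times\mathbb S^3\times\mathcal H$. Every weak solution has at most $\lceil\max\{C,E(0)\}\rceil$ stages, where $C$ is the constant of Proposition 1 for $\eta=1/(4+8\mu)$. The convergence in Theorem 1(i) holds, and so does Theorem 1(ii) with the final value of $\ell$.*

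*Proof.* Suppose a stage $j\ge\max\{C,E(0)\}$ is reached. Relations (6)–(8) hold with $j$ in place of $C$. They are the only properties of the fluid used in Proposition 2, which therefore applies during this stage with $M(t_j)=0$.

By (6), $\mathcal E(t_j)\le E(0)+\int_0^{t_j}P$. Also $\Phi\le F|r_e|$ and $\Psi(t_j)\le1$, so $H(t_j)\le b_j/2$. By (17) and $|v|^2\le j^2\mathcal D$, the left side of (20) never exceeds $V(t_j)\le\frac34b_j$. This stage never ends. Existence follows by applying the construction in Lemma 4 to each of the finitely many stages.

In the final stage, whether or not $j\ge C$, the left side of (20) stays below $b_j$. Dividing by $t$ gives Theorem 1(ii). If $\dot r_d\in L^2$, the same bound gives $v,Z,\sigma\in L^2$. From that point on, the convergence proof in Theorem 1(i) requires only $Wh\ge\pi$ of the gains, and this holds in every stage. ∎

### F. Guarantees & Remaining Limitations

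**Tubes for Finite Missions.** Pointwise bounds are available without friction when the path has finite length $S$. Use the fixed gains of Theorem 1, and let the vehicle start level, at rest, and on the reference in still fluid, so that $H(0)=0$. If $|\dot r_d|\le U$, then $\int|\dot r_d|^2\le SU$, and (19) gives

$$
|r_e(t)|^2\le\frac{4SU}{\mu}\Big(\ell+\frac{SU}{\mu}\Big)\qquad\text{for all }t .
$$

Every such path can thus be flown inside any prescribed corridor by flying slowly enough. The bound accounts for all encounters with the vehicle's own wake.

**Steady Wind.** For $\gamma=0$, a Galilean change of frame turns hovering in a uniform wind into tracking a reference of constant velocity. Theorem 1(ii) therefore covers station keeping in an unknown steady wind of speed at most $U$, with any finite-energy gust superimposed initially.

**Other Aerodynamic Models.** Proposition 2 holds for any model satisfying (6)–(8). Consider a quasi-steady load, and write $x=|(v,\omega)|$. Suppose its force and moment are at most $c_1(x+x^2)$, and it dissipates power $\mathcal D\ge c_2(x^2+x^3)$ with $c_2>0$. Then (6)–(8) hold with the rigid-body energy, $p=mv$, and $\Gamma=J\omega$, because $x^2\le\epsilon x^3+x/(4\epsilon)$. The load may depend on attitude in any way, and it is never differentiated.

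**Practical Limitations.** The gains (16) are too conservative to serve as a tuning rule. Hopf's cutoff makes $C$ grow very quickly with the Reynolds number, and the position loop is slow because it relies on the fluid for damping. The distance $\ell$ is correspondingly large and increases with $\mu$. We do not prove exact convergence to a reference that keeps moving, which [6] seeks for the rigid body alone. For $\gamma=0$, we obtain no convergence rate and no pointwise tube for flights of unlimited length. The torque is not saturated, and the model omits rotor wash, actuator lag, and walls.

## IV. Concluding Remarks

A position–attitude cascade with suitable gains brings a thrust-propelled body of any Lipschitz shape to hover from every finite-energy state of a Navier–Stokes fluid. It also bounds the saturated tracking error in mean square at any prescribed speed. Neither guarantee requires acceleration feedback, jerk feedback, or a differentiated model, and with self-tuning the only physical parameter needed is the net weight. For stability, this answers the question raised in [6]: unsteady aerodynamics do not force a change of architecture. Whether they do for precise tracking at high speed remains open, as does the extension to thrust produced by rotors acting on the fluid.

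## V. Appendix

**Lemma 3** (Hopf's cutoff [11]). *For $0<\epsilon<\frac12$ there are $\varphi_1,\dots,\varphi_6\in\mathcal V$, supported in $\{d\le1\}$, with $\varphi_i=\hat e_i$ and $\varphi_{3+i}=\hat e_i\times y$ near $\mathcal B$ for $i\le3$. On $\Omega$, each is bounded by $c\epsilon/d$ with $c$ independent of $\epsilon$.*

*Proof.* Let $d_0=\epsilon e^{-1/\epsilon}$. Consider the function equal to $1$ for $d\le d_0$, to $\epsilon\log(\epsilon/d)$ for $d_0\le d\le\epsilon$, and to $0$ for $d\ge\epsilon$. Its gradient is at most $\epsilon/d$. Mollifying at radius $d_0/4$ gives a smooth $\chi$ that equals $1$ for $d\le d_0/2$, vanishes for $d\ge2\epsilon$, and satisfies $\max\{\chi,|\nabla\chi|\}\le2\epsilon/d$. The fields

$$
\varphi_i=\tfrac12\operatorname{curl}(\chi\,\hat e_i\times y),\qquad\varphi_{3+i}=-\tfrac12\operatorname{curl}(\chi|y|^2\hat e_i)
$$

have the required properties. ∎

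Subtracting a combination of these fields from any $w\in\mathcal H$ leaves a divergence-free $L^2$ field on $\Omega$ with zero normal trace. On a Lipschitz exterior domain, every such field is an $L^2$ limit of smooth, compactly supported, divergence-free fields [18, Ch. III]. Hence $\mathcal V$ is dense in $\mathcal H$.

**Lemma 4.** *For any positive gains, the closed loop formed by (1), (2), (9), (13), and (14) has a weak solution from every initial state in $\mathbb R^3\times\mathbb S^3\times\mathcal H$.*

*Proof.* We adapt the Galerkin method of [17]. First freeze $\varsigma$ and work within one sampling period, taking the starting time to be $0$. Then $f$ and $\tau$ are continuous functions of $(t,r,q,\omega)$, and

$$
P\le(2W+F)|v|+K|\omega|\le c\sqrt E.\tag{21}
$$

By separability, there is a sequence $\psi_i\in\mathcal V$, orthonormal in $\mathcal H$, such that each $\varphi\in\mathcal V$ is a $C^1$ limit of finite combinations with a common compact support. Seek $w_n\in\operatorname{span}\{\psi_1,\dots,\psi_n\}$ satisfying (3) for these $n$ test fields, coupled to the kinematics and the feedback. Let $w_n(0)$ be the orthogonal projection of $w(0)$. This is an ordinary differential equation with a continuous right side.

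Since $N(w_n,w_n)=0$, we have $\dot E_n+D_n=P_n$. By (21), $w_n$ exists throughout the period and is bounded in $L^\infty_t\mathcal H\cap L^2_tH^1$, uniformly in $n$. By (3), the derivative of each $\langle w_n,\psi_i\rangle$ is bounded in $L^2_t$, so these functions are equicontinuous. A subsequence of $w_n$ therefore converges weakly in $\mathcal H$, uniformly in time, and weakly in $L^2_tH^1$. In particular, $\xi_n$ and $\omega_n$ converge uniformly, and hence so do the poses and the inputs.

For each ball $\mathcal O$ and each $\epsilon>0$, Rellich's theorem gives $i_0$ and $c$ such that

$$
\|z\|_{L^2(\mathcal O)}\le\epsilon\|z\|_{H^1}+c\sum_{i\le i_0}|\langle z,\psi_i\rangle|\qquad\text{for all }z\in\mathcal H\cap H^1 .
$$

So the convergence is strong in $L^2_tL^2(\mathcal O)$. We can now pass to the limit in the integrated form of (3), first for each $\psi_i$ and then for all of $\mathcal V$.

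The energy identity can be written as

$$
E_n(t)+\int_0^te^{-a(t-t')}(D_n-aE_n)\,dt'=e^{-at}E_n(0)+\int_0^te^{-a(t-t')}P_n\,dt' .
$$

Both $E$ and $D-aE$ are nonnegative quadratic forms, so the left side is weakly lower semicontinuous. The limiting inequality is exactly $E(t)\le\mathcal E(t)$.

Stop this solution at the next sampling instant, or earlier if $q_e^\circ$ reaches $-\frac12$. Update the controller and restart from the state reached. The restarted $\mathcal E$ solves the same linear equation (5) from a value no larger than the previous one. Hence the concatenated solution still satisfies $E\le\mathcal E$.

By (5) and (21), $\dot{\mathcal E}\le c\sqrt{\mathcal E}$, so $\omega$ is bounded on bounded time intervals. Also $|\dot q_d|\le\pi/(2h)$. Since $q_e^\circ$ must fall from $\frac12$ to $-\frac12$ between reversals, the restarts do not accumulate, and the solution is global. ∎
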